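# Training wider networks with limited storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large neural networks often fit their training data in fewer passes than small ones. Heath, Kasif, Kosaraju, Salzberg and Sullivan (1996) asked whether this is a peculiarity of one training method or is forced on every learner with limited memory. We show that in the worst case it is forced, and we determine the trade-off. Suppose that $n$ examples are labelled by a network whose first layer has width $k$. A learner with $S$ bits of storage makes $P$ passes and must fit the examples with a network of width $m$, where $(2r-1)k\le m<(2r+1)k$. For fixed $k$ and $m$ and networks of polylogarithmic size, the least possible value of $PS$ is $n^{1/r}$, up to polylogarithmic factors. Thus doubling the width gains nothing, while tripling it reduces the cost from $n$ to $\sqrt n$. The lower bound is unconditional. It holds for independent random examples, for learners with unlimited processing time, and for networks with real weights and any number of layers.

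*Keywords*: incremental learning, overparameterization, memory lower bounds

## 1. Introduction

A network that is just large enough to represent a concept is often a poor network with which to learn it. The usual explanations concern a particular algorithm: extra units remove local minima, or improve the conditioning of gradient descent. They leave open the possibility that a better algorithm would train the small network just as quickly.

Heath *et al.* (1996) raised this issue as the motivation for their study of limited storage. They wanted to know whether the drop in the number of passes as a network grows is inherent in learning with restricted memory. Their theorems relate passes to scratch storage when the learner must produce a minimum set of nested hyperrectangles. The size of the generalization never varies in those theorems, so the question about network size remained open.

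Here we treat the width of the network as a third resource, alongside storage and passes. Let the target have width $k$, let the learner's network have width $m\ge k$, and write

$$\alpha=\lfloor m/k\rfloor,\qquad r=\lceil \alpha/2\rceil .$$

Informally, and ignoring factors polynomial in the network size and $\log n$, the results are as follows. They are tabulated in Section 8.

- For fixed $\alpha$, every algorithm that fits $n$ random examples needs $PS\ge n^{1/r}$ in the worst case. The target need only apply three nested intervals to each of $k$ linear features.
- Reaching generalization error $\varepsilon$ requires $PS\ge\varepsilon^{-1/r}$. This holds even if the algorithm has to find only the first layer, and the best possible remaining layers are supplied free.
- A majority vote of $2r-1$ networks of width $k$ attains these bounds. No other use of the extra width gives a better exponent.
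- With polylogarithmic storage and polylogarithmically many passes, the width must exceed that of the target by a factor of order $\log n/\log\log n$, and this factor suffices.

The lower bound is the contribution of the paper. The matching algorithm is a standard form of boosting.

## 2. Relevant work

The closest earlier result is due to Kane, Livni, Moran and Yehudayoff (2019). In their model two parties hold an adversarially divided sample. They exhibit and characterize classes for which about $1/\varepsilon$ examples must be exchanged if the hypothesis has to lie in the class, although $O(\log(1/\varepsilon))$ suffice for an unrestricted hypothesis. These are the two ends of the range studied here. We determine what happens between them, for independent random examples. A trade-off between space and solution size is also known for streaming set cover (Assadi 2017), where the candidate sets arrive in the stream.

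Freund (1995) proved that his majority vote combines the fewest possible hypotheses from a black-box weak learner. That result does not constrain a learner that may choose arbitrary linear features. Garg, Jha *et al.* (2022) used cryptographic assumptions to construct tasks on which efficient learners need many parameters. Dagan, Kur and Shamir (2019) and Brown, Bun and Smith (2022) proved memory bounds for natural prediction problems. None of these works gives a trade-off between width and passes.

Our proof borrows two techniques. The first is the analysis of truncated likelihood ratios in a bounded-memory computation, which originates with Raz (2017) and Garg, Raz and Tal (2018). Garg, Kothari *et al.* (2021) showed that a signal of strength $\delta$ increases the one-pass memory for parity learning by a factor $1/\delta$. Lyu *et al.* (2023) treated parity learning with constantly many passes, and Zhang (2026) with any number. The recursion in our Appendix is of the kind used by Zhang and by Pensia *et al.* (2026), and like Zhang we run the passes side by side. The second technique is to hide a direction by matching Gaussian moments, following Diakonikolas, Kane and Stewart (2017). The new ingredient is the construction of Sections 7.1 and 7.2, which ties the strength of the signal to the width.

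## 3. The limited memory model

We use the multi-pass model of Munro and Paterson (1980) and Heath *et al.*, with storage measured in bits and with no restriction to comparisons.

- The input is a sequence of $n$ examples $(x,y)\in\mathbb R^d\times\{+,-\}$. It is read $P$ times in the same order.
- Between examples the algorithm retains $S$ bits. We assume $S\ge\log n$; logarithms are to base 2.
- The new contents of memory may be any measurable function of the old contents, the current example, its position, the pass number, and a random string that is available free.
- The output is any function of the final contents of memory and the random string.

A lower bound in this model also applies when an adversary may reorder the examples between passes.

## 4. Networks and nested intervals

**Definition 1.** A classifier has *width at most $m$* if it has the form $x\mapsto g(Ax)$, where $A$ is a real $m\times d$ matrix and $g:\mathbb R^m\to\{+,-\}$ is measurable. We call $A$ its *first layer*.

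This covers every layered network with $m$ units in its first hidden layer, whatever its depth and activation functions. It also covers decision trees with $m$ linear tests, and any number of nested hyperrectangles in $m$ linearly derived attributes.

**Definition 2.** A *nested interval network* of width $k$ consists of $k$ linear functions of $x$ and a union $I$ of three disjoint intervals. It answers $+$ if at least one of the functions takes a value in $I$.

The set $I$ has six alternations, so it is described by three nested intervals of alternating category. In our distributions the $k$ functions are bounded below and stay away from the endpoints of $I$. On such data the same labels are computed by a network of rectified linear (ReLU) units with hidden layers of sizes $k$ and $12k$. The first layer passes on the shifted functions, and the second forms three trapezoids for each.

## 5. Definition of the learning problem

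The examples are labelled without error by a target from a known finite class $\mathcal H$ of classifiers of width $k$. We consider two tasks.

1. In the *loading problem*, the learner must output a network of width at most $m$, from a given architecture, that classifies all $n$ examples correctly.
2. In the *feature problem*, the examples are drawn independently from an unknown distribution. The learner must output an $m\times d$ matrix $A$ such that, for some $g$, the classifier $g(Ax)$ has error at most $\varepsilon$ on that distribution.

Every algorithm that learns a classifier of width $m$ and error $\varepsilon$ solves the feature problem. We prove the lower bound for this easier task and then deduce it for loading.

## 6. Limited memory algorithm

The following algorithm combines majority voting (Schapire 1990, Freund 1995) with the reweighting of Clarkson (1995). Similar schemes appear in Balcan *et al.* (2012) and Assadi, Karpov and Zhang (2019).

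Let $B\ge\log n$ bits suffice to name a member of $\mathcal H$, and also to record an example well enough that every member of $\mathcal H$ can be evaluated on it. Real coordinates cause no difficulty. If the decisions of all members are determined by the position of $x$ relative to $t$ hyperplanes, we record which of the at most $(2t+1)^d$ faces of the arrangement contains $x$. For ReLU or threshold networks with $U$ units, one may take $t\le|\mathcal H|(U+1)2^U$. Thus $B=O(d(U+\log|\mathcal H|)+\log n)$.

We may assume $r\le\lceil\log n\rceil$, since $n^{1/r}\le2$ from that point on. Put $W=\lceil4n^{1/r}\rceil$. The algorithm adds one hypothesis in each of $2r-1$ passes. An example has weight $W^i$ if it is misclassified by $i$ of the hypotheses chosen so far. This weight can be computed when the example is read.

In each pass, we draw $T=\lceil W(B+\ln 20r)\rceil$ examples independently, with probabilities proportional to their weights. To do so, we keep the running total of the weights. Each of $T$ storage locations independently takes the current example with probability equal to its weight divided by that total. At the end of the pass we choose a member of $\mathcal H$ consistent with the stored examples. One exists, since the target is consistent.

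The probability that some hypothesis with weighted error above $1/W$ is consistent with the stored examples is at most $2^Be^{-T/W}\le1/(20r)$. So with probability at least $9/10$, every chosen hypothesis has weighted error at most $1/W$. In that case each pass at most doubles the total weight, and the final total is at most $2^{2r-1}n<W^r$. No example can then be misclassified by $r$ hypotheses, so the majority vote is correct on every example.

**Theorem 6.1.** *In $2r-1$ passes with $O(B^2n^{1/r})$ bits of storage, one can find, with probability at least $9/10$, a majority vote of members of $\mathcal H$ that has width at most $(2r-1)k\le m$ and classifies all $n$ examples correctly.*

There are at most $2^{2rB}$ possible outputs. Applying the algorithm to $O(rB/\varepsilon)$ independent examples therefore gives generalization error $\varepsilon$, with storage $O(B^3\varepsilon^{-1/r})$.

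## 7. Lower bound

We begin with an informal account of the case $k=1$, $m=2$. There are many candidate features. On any example, each candidate reads a number that is either *quiet*, of size about $\sigma\ll1$, or *loud*, of size about 1. A loud number looks quiet with probability about $\sigma$. For some candidates quiet means $+$, and for the others it means $-$. The division is made afresh for each example, and an offset tells each candidate which side it is on.

Suppose the learner's two features are on opposite sides and both look quiet. One of them is misleading, and there is no way to tell which. Two features therefore leave error about $\sigma$, just as one does. With $2r-1$ or $2r$ features the same confusion has probability about $\sigma^r$. The main work is to show this for arbitrary linear features, which need not be candidates.

We then make one candidate perfect by removing the examples that mislead it. This changes only about a fraction $\sigma$ of the distribution, and a learner with $PS\ll1/\sigma$ cannot detect the change. Taking $\sigma^r\approx\varepsilon$ gives the bound.

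**Theorem 7.1.** *Let $1\le k\le m$, $n\ge10$ and $1/n\le\varepsilon\le1$. In each case below there is a family of $n^{O(1)}$ distributions on $\mathbb R^d\times\{+,-\}$, each labelled without error by a nested interval network of width $k$. Any algorithm that solves the feature problem from $n$ examples, with probability at least $1/3$ on every member of the family, satisfies the stated bound.*

*(a) With $d\le k\,(O(\log n))^{\alpha+1}$,*
$$PS=\Omega\!\left(\frac{\varepsilon^{-1/r}}{2^{\alpha}\,k\log^7n}\right).$$

*(b) With $d=O(k\log n)$,*
$$PS=\Omega\!\left(\frac{\varepsilon^{-1/\alpha}}{k\log^3n}\right).$$

*The implied constants are absolute.*

Part (a) has the exact exponent, and part (b) remains useful when $\alpha$ is large. We prove them together.

### 7.1. The reference distribution

Let $D$ be the least even integer with $D\ge5\log n$, and let $N=4D$. Set

$$(s,q,\Gamma)=(\alpha,\ r,\ 2^{\alpha+8}N^4)\ \text{ in case (a)},\qquad (s,q,\Gamma)=(0,\ \alpha,\ 2)\ \text{ in case (b)},$$

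and

$$\sigma=\Gamma(4k\varepsilon)^{1/q},\qquad w=\sigma D,\qquad\delta=7\sigma D^3.$$

We will show that success requires $PS>10^{-4}/\delta$. Since $\delta\le28k\Gamma D^3\varepsilon^{1/q}$, this proves the theorem. The inequality is trivial if $\delta>10^{-4}$, so assume $\delta\le10^{-4}$. Then $\Gamma/n\le\sigma<1$. It follows that $s\le\log n<N$, that $k\le n$, and that $\delta\ge1/n$.

The candidates are indexed by $\theta\in\Theta=\{-1,1\}^N$. We write $\operatorname{avg}$ for a uniform average. Let $\mathcal F$ be the space of multilinear polynomials on $\Theta$ of degree at most $s+1$. We identify a polynomial with its coefficient vector, whose length is $d_0\le(N+1)^{s+1}$. A point $x=(x^1,\dots,x^k)$ consists of $k$ such polynomials, called *blocks*, so $d=kd_0$. For each $\theta$, the evaluation $x^j(\theta)$ is a linear function of $x$.

The *reference distribution* $Q$ makes the following independent choices.

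1. Choose uniformly a label $y$ and an *active block* $j\in\{1,\dots,k\}$.
2. Choose uniformly a set $J$ of $s$ coordinates of $\theta$. The values of these coordinates divide $\Theta$ into $2^s$ *cells*, numbered lexicographically. Let $1_b$ be the indicator of cell $b$, a polynomial of degree $s$.
3. Choose uniformly a *cut* $c\in\{0,\dots,2^s\}$. Cells $b\le c$ are *left* and the others are *right*.
4. For each cell $b$, choose a standard Gaussian vector $\xi_b\in\mathbb R^N$.

A cell is *quiet* if it is left and $y=+$, or if it is right and $y=-$. Otherwise it is *loud*. Put $a_b=\sigma$ for quiet cells and $a_b=1$ for loud cells. Put $o_b=-2D$ for left cells and $o_b=2D$ for right cells. The active block is

$$x^j(\theta)=\sum_b1_b(\theta)\left(o_b+a_b\frac{\langle\xi_b,\theta\rangle}{\sqrt N}\right).\tag{1}$$

Each other block is the constant polynomial $2DR\sqrt{d_0}$ plus $R$ times an independent standard Gaussian coefficient vector, where $R=3D\sqrt{m+1}/\varepsilon$.

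We regard $Q$ as the distribution of the record $z$ of all these choices. The example $(x,y)$ is a function of $z$.

### 7.2. Narrow networks confuse the classes

We first consider the active block alone.

**Lemma 7.1.** *Under $Q$, every rule that predicts $y$ from $\alpha$ fixed linear functionals of the active block errs with probability at least $(\sigma/\Gamma)^q=4k\varepsilon$.*

*Proof.* Let $\Psi$ be the span of the functionals. We may reveal $J$ and $c$ to the rule, and these are independent of $y$. For $\psi\in\Psi$, define vectors in $\mathbb R^N$ by

$$u(\psi)_i=\psi(\theta_i),\qquad v_b(\psi)_i=\psi(1_b\,\theta_i).$$

Here $\theta_i$ denotes the $i$th coordinate function. Note that $u=\sum_bv_b$ and that $u$ does not depend on $J$.

Define quadratic forms $K_b(\psi)=\|v_b(\psi)\|^2$ and $K=\sum_bK_b$. Given $J,c,y$, the values of the functionals at (1) are jointly Gaussian. Their mean does not depend on $y$, and their covariance form is $N^{-1}\sum_ba_b^2K_b$. Functionals in the null space of $K$ are constant and may be discarded. Restrict to a complement of this null space, of dimension at most $\alpha$, and choose a basis in which $K$ is the identity matrix. After centring and scaling, the rule sees a Gaussian vector with covariance

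$$\Sigma_+=\sigma^2K_{\le c}+K_{>c}\qquad\text{or}\qquad\Sigma_-=K_{\le c}+\sigma^2K_{>c},$$

according to the label. Here $K_{\le c}=\sum_{b\le c}K_b$, and similar subscripts have the corresponding meaning.

Since $K_{\le c}+K_{>c}$ is the identity, $\Sigma_+$ and $\Sigma_-$ are diagonal in a common orthonormal basis, with entries in $[\sigma^2,1]$. Their product $\Sigma_0$ is dominated by each of them. Writing $p_+,p_-,p_0$ for the corresponding centred Gaussian densities, we obtain $p_\pm\ge\sqrt{\det\Sigma_\mp}\;p_0$ pointwise. So the error, given $J$ and $c$, is at least

$$\tfrac12\int\min(p_+,p_-)\ \ge\ \tfrac12\min\left(\sqrt{\det\Sigma_+},\sqrt{\det\Sigma_-}\right).\tag{2}$$

This is always at least $\sigma^\alpha/2$, which proves case (b). For case (a) we find one pair $J,c$ for which both determinants are much larger. Let $\eta=2^{-\alpha-4}N^{-2}$.

*Choice of $J$.* The space $u(\Psi)$ has dimension at most $\alpha$. Write a basis as the columns of a matrix, and select a full-size square submatrix whose determinant has largest absolute value. By Cramer's rule, every row is a combination of the selected rows with coefficients in $[-1,1]$. Extend the selected row indices to a set $J$ of size $\alpha$. Then

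$$\|u(\psi)\|\le N\,\|u(\psi)_J\|\qquad\text{for all }\psi\in\Psi.\tag{3}$$

*No cell holds two directions.* We claim that for this $J$, each $K_b$ has at most one eigenvalue above $1-2\eta$. Otherwise, a two-dimensional space spanned by such eigenvectors contains a $\psi$ with

$$\psi(1_b)=0,\qquad K(\psi)=1,\qquad K_b(\psi)>1-2\eta.$$

For $i\in J$ we have $1_b\theta_i=\pm1_b$, so $v_b(\psi)$ vanishes on $J$. Hence $\|u_J\|\le\|u-v_b\|$, and (3) gives $\|v_b\|\le2N\|u-v_b\|$. By the Cauchy–Schwarz inequality,

$$\|u-v_b\|^2\le2^\alpha\sum_{b'\ne b}K_{b'}(\psi)\le2^{\alpha+1}\eta.$$

Thus $K_b(\psi)\le2^{\alpha+3}N^2\eta=1/2$, a contradiction.

*Choice of $c$.* For a symmetric matrix $M$, let $\#M$ be the number of its eigenvalues above $1-\eta$. We have $K_b=K_{\le b}+K_{\ge b}-K$. On the intersection of the eigenspaces counted by $\#K_{\le b}$ and $\#K_{\ge b}$, every unit vector therefore has $K_b>1-2\eta$. By the claim, this intersection has dimension at most one. Hence

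$$\#K_{\le b}+\#K_{\ge b}\le\alpha+1.\tag{4}$$

Let $c$ be the largest cut with $\#K_{\le c}\le r$; the cut $0$ qualifies. If $c=2^s$, then $K_{>c}=0$. Otherwise $\#K_{\le c+1}\ge r+1$, and (4) gives $\#K_{>c}\le\alpha-r\le r$.

For this cut, each of $\Sigma_\pm$ has at most $r$ eigenvalues below $\eta$, and none below $\sigma^2$. Both determinants are therefore at least $\sigma^{2r}\eta^\alpha$. The pair $J,c$ has probability at least $N^{-\alpha}2^{-\alpha-1}$. By (2) and $\alpha\le2r$, the error is at least

$$\sigma^r\eta^{\alpha/2}N^{-\alpha}2^{-\alpha-2}\ \ge\ \left(\frac{\sigma\eta}{16N^2}\right)^r=(\sigma/\Gamma)^r.\qquad\square$$

The noise in the inactive blocks prevents a network from sharing features between blocks.

**Lemma 7.2.** *For every $m\times d$ matrix $A$, every rule that predicts $y$ from $Ax$ has error at least $3\varepsilon$ under $Q$.*

*Proof.* Only the row space matters, so assume that $A$ has at most $m$ rows and that they are orthonormal. Let $A_j$ consist of the columns for block $j$. The matrices $A_jA_j^{\mathsf T}$ sum to the identity, so one of them has trace at most $m/k$. Fix that $j$, and rotate the rows so that $A_jA_j^{\mathsf T}$ is diagonal with entries $f_1\ge f_2\ge\cdots$. For $i>\alpha$,

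$$f_i\le\frac{m}{k(\alpha+1)}\le\frac m{m+1}.$$

Condition on block $j$ being active. Then $Ax$ is the sum of $A_jx^j$, a constant, and Gaussian noise independent of $(x^j,y)$. The noise has independent coordinates with variances $R^2(1-f_i)$. For $i>\alpha$ these variances are at least $R^2/(m+1)$.

Now delete the contribution of $A_jx^j$ to all coordinates $i>\alpha$. Shifting a standard Gaussian by a vector changes its law, in total variation, by at most the length of that vector. By Parseval's identity, $\mathbb E\|x^j\|^2\le4D^2+1$. So the deletion changes the joint law of the observation and the label by at most

$$\frac{\sqrt{m+1}}R\,\mathbb E\|x^j\|\le\varepsilon.$$

What remains is a function of at most $\alpha$ functionals of $x^j$ and independent noise. By Lemma 7.1, the error given that $j$ is active is at least $4k\varepsilon-\varepsilon$. This event has probability $1/k$. $\square$

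### 7.3. Planting the target

Simply deleting the examples that mislead a candidate would change low moments of the data, which a learner might detect. We compensate for the deletion as follows.

**Lemma 7.3.** *There is a function $\ell:\mathbb R\to[0,1+\delta]$ that vanishes on $[-2w,2w]$ and satisfies $\mathbb E[\ell(G)p(G)]=\mathbb E[p(G)]$ for a standard Gaussian $G$ and every polynomial $p$ of degree less than $D$.*

*Proof.* Let $X_0=[-2w,2w]$ and $X_1=[-1,1]\setminus X_0$. Expand $p$ in Legendre polynomials, which are bounded by 1 on $[-1,1]$. This gives

$$\sup_{[-1,1]}|p|\le\sum_{i<D}\left(i+\tfrac12\right)\int_{-1}^1|p|=\frac{D^2}2\int_{-1}^1|p|.$$

Since $2wD^2\le1/2$, it follows that $\int_{X_0}|p|\le4wD^2\int_{X_1}|p|$.

Let $\varphi$ be the standard Gaussian density. On these polynomials, regarded as elements of $L^1(X_1)$, the functional $p\mapsto\int_{X_0}p\varphi$ has norm at most $4wD^2\varphi(0)$. By the Hahn–Banach theorem it equals $\int_{X_1}p\chi$ for some $\chi$ with $|\chi|\le4wD^2\varphi(0)$. Put $\ell=0$ on $X_0$, $\ell=1+\chi/\varphi$ on $X_1$, and $\ell=1$ elsewhere. The moments agree, and $|\chi/\varphi|\le4\sqrt e\,wD^2\le\delta$ on $X_1$. $\square$

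For $\theta$ in cell $b$, let $G_\theta=\langle\xi_b,\theta\rangle/\sqrt N$. Define $L_\theta(z)=\ell(G_\theta)$ if that cell is loud, and $L_\theta(z)=1$ otherwise. Then

$$0\le L_\theta\le1+\delta,\qquad\mathbb E_QL_\theta=1.\tag{5}$$

Let $Q_\theta$ be the distribution with density $L_\theta$ relative to $Q$.

These densities are almost uncorrelated. Given $y,j,J,c$, the variables $G_\theta$ and $G_{\theta'}$ are standard Gaussians with correlation $\tau$ equal to either $0$ or $\langle\theta,\theta'\rangle/N$. The function $\ell-1$ is bounded by 1 in absolute value, and its normalized Hermite coefficients $\hat\ell_i$ vanish for $i<D$. Therefore

$$\big|\mathbb E[(\ell(G_\theta)-1)(\ell(G_{\theta'})-1)]\big|=\Big|\sum_{i\ge D}\hat\ell_i^{\,2}\tau^i\Big|\le|\tau|^D.$$

The $D$th moment of a sum of $N$ random signs is at most $(DN)^{D/2}$. Hence

$$\rho:=\operatorname*{avg}_{\theta,\theta'}\big|\mathbb E_Q[(L_\theta-1)(L_{\theta'}-1)]\big|\le(D/N)^{D/2}=2^{-D}\le n^{-5}\le\frac{\delta^2}{n^3}.\tag{6}$$

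The target $h_\theta$ is the nested interval network with features $x^1(\theta),\dots,x^k(\theta)$ and

$$I=\{t:|t+2D|\le\tfrac32w\}\ \cup\ \{t:\tfrac32w\le|t-2D|\le\tfrac32D\}.$$

An inactive feature has the form $R\sqrt{d_0}\,(2D+G)$ with $G$ standard Gaussian. Let $E_\theta$ be the event that $G_\theta$ and these $k-1$ Gaussians all lie in $[-D,D]$. By (5), it fails under $Q_\theta$ with probability at most $4ke^{-D^2/2}\le1/(100n)$.

On $E_\theta$, every inactive feature is at least $4D$ and so lies outside $I$. If the cell of $\theta$ is quiet, the active feature is within $w$ of its offset. If the cell is loud, the distance from the offset lies in $(2w,D]$ almost surely under $Q_\theta$. The active feature therefore lies in $I$ exactly when the cell is left and quiet, or right and loud. This happens exactly when $y=+$.

Let $Q_\theta^*$ be the law of $(x,y)$ under $Q_\theta$ conditioned on $E_\theta$. These $2^N=n^{O(1)}$ distributions form the family in the theorem, and $h_\theta$ makes no errors on $Q^*_\theta$.

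**Lemma 7.4.** *A fixed matrix $A$ solves the feature problem for $Q_\theta^*$ for at most a fraction $0.04$ of all $\theta$.*

*Proof.* Define measures $\nu_\pm(\cdot)=Q(Ax\in\cdot\,,\ y=\pm)$. Let $\nu$ be their minimum and $\beta$ its total mass. Then $\beta$ is the least error of a rule based on $Ax$, so $\beta\ge3\varepsilon$ by Lemma 7.2.

Put $\omega(z)=(d\nu/d\nu_y)(Ax)\in[0,1]$. Then $\mathbb E_Q\omega=2\beta$, and for every $g$,

$$\mathbb E_Q[\omega\,1\{g(Ax)=y\}]=\nu(g=+)+\nu(g=-)=\beta.$$

Suppose that $\mathbb E_{Q_\theta}\omega\ge7\beta/4$. By (5), every $g$ then has error under $Q_\theta$ at least

$$\mathbb E_{Q_\theta}[\omega\,1\{g(Ax)\ne y\}]\ge7\beta/4-(1+\delta)\beta\ge\beta/2.$$

Its error under $Q^*_\theta$ is thus at least $3\varepsilon/2-1/(100n)>\varepsilon$.

Let $\Theta'$ be the set of remaining $\theta$, and let $p=|\Theta'|/|\Theta|$. By the Cauchy–Schwarz inequality,

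$$\frac{p\beta}4\le\Big|\mathbb E_Q\big[\omega\cdot\operatorname*{avg}_\theta1_{\Theta'}(\theta)(L_\theta-1)\big]\Big|\le\sqrt{2\beta\rho}.$$

Since $\beta\ge3/n$ and $\rho\le n^{-5}$, we get $p\le4/n^2\le0.04$. $\square$

### 7.4. The trade-off

It remains to show that the output of the learner is nearly independent of $\theta$. The following lemma is proved in the Appendix.

**Lemma 7.5.** *Suppose that (5) holds, $\rho\le\delta^2/n^3$, and $PS\le10^{-4}/\delta$. For any deterministic algorithm, consider the laws of its final memory on $n$ independent draws from $Q$ and from $Q_\theta$. Their total variation distance, averaged over $\theta$, is at most $0.12$.*

*Proof of Theorem 7.1.* Suppose $PS\le10^{-4}/\delta$. Fix the random string and choose $\theta$ uniformly. On examples from $Q$ the output is independent of $\theta$, so by Lemma 7.4 it solves the feature problem for $Q_\theta^*$ with probability at most $0.04$. Drawing the examples from $Q_\theta$ instead adds at most $0.12$, by (5), (6) and Lemma 7.5. Drawing them from $Q_\theta^*$ adds at most a further $0.01$. The average success probability is thus at most $0.17$ for every random string. So for some $\theta$ the algorithm succeeds with probability less than $1/3$. $\square$

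To pass to the loading problem we use a theorem of Blumer *et al.* (1989). For a class of Vapnik–Chervonenkis dimension $V\ge1$, under the usual measurability condition, with probability at least $0.9$ every member consistent with $n$ independent examples has error $O(V\log n/n)$. An algorithm that loads with probability $1/2$ therefore solves the feature problem for this error with probability at least $0.4$.

**Corollary 7.1.** *Any algorithm that solves the loading problem with probability at least $1/2$, for the targets of Theorem 7.1(a) and an architecture of width $m$ and Vapnik–Chervonenkis dimension $V$, requires*

$$PS=\Omega\!\left(\frac{(n/(V\log n))^{1/r}}{2^\alpha k\log^7n}\right).$$

*For the targets of part (b), the same holds with exponent $1/\alpha$ and denominator $k\log^3n$.*

For ReLU or threshold networks with real weights, $V$ is polynomial in the number of weights, whatever the depth (Bartlett *et al.* 2019). For fixed $k$ and $m$, the quantities $d$, $\log|\mathcal H|$ and $B$ in our construction are polylogarithmic in $n$. Theorem 6.1 and Corollary 7.1 now combine as follows.

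**Corollary 7.2.** *Fix $k\le m$. Consider ReLU targets of width $k$ with polylogarithmic description length, and ReLU output networks of width $m$ with polylogarithmically many weights. The worst-case value of $PS$ needed for the loading problem is $n^{1/r}$, up to polylogarithmic factors.*

## 8. Conclusions

Table 1 gives the bounds for fixed $k$ and $m$, with polylogarithmic factors omitted.

**Table 1.** Lower and upper bounds for fitting $n$ examples.

| Width | Lower bound | Upper bound |
|---|---|---|
| $k\le m<3k$ | $P\ge n/S$ | 1 pass with $S=n$ |
| $3k\le m<5k$ | $P\ge n^{1/2}/S$ | 3 passes with $S=n^{1/2}$ |
| $(2r-1)k\le m<(2r+1)k$ | $P\ge n^{1/r}/S$ | $2r-1$ passes with $S=n^{1/r}$ |

For a given amount of storage there is a critical width. With $S=n^{0.4}$, for example, a network narrower than $3k$ needs at least about $n^{0.6}$ passes, and a network of width $5k-1$ still needs at least about $n^{0.1}$. With one more unit in the first layer, five passes suffice.

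Methods such as backpropagation store little more than the weights. When the network and the storage are of polylogarithmic size, the second part of Corollary 7.1 requires $n^{1/\alpha}/(\log n)^{O(1)}$ passes. Polylogarithmically many passes are then possible only if $m/k=\Omega(\log n/\log\log n)$. Theorem 6.1 shows that a ratio of this order is enough.

These are worst-case statements. The hard distributions are continuous and depend on $n$ and $m$. Some assumption like continuity is needed, since on a finite grid one real feature can encode a whole example. The algorithm of Section 6 is economical in storage and passes, but it may need much processing time to find a consistent hypothesis.

Two questions remain. We have determined the least product $PS$, but not the exact number of passes when $S$ is far below $n^{1/r}$. Also, the lower bound does not cover a learner whose examples are randomly reshuffled before every pass.

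## References

Assadi, S. (2017) Tight space-approximation tradeoff for the multi-pass streaming set cover problem. In *Proceedings of PODS*.

Assadi, S., Karpov, N. and Zhang, Q. (2019) Distributed and streaming linear programming in low dimensions. In *Proceedings of PODS*.

Balcan, M.-F., Blum, A., Fine, S. and Mansour, Y. (2012) Distributed learning, communication complexity and privacy. In *Proceedings of COLT*.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019) Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, **20**(63).

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989) Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, **36**(4), 929–965.

Brown, G., Bun, M. and Smith, A. (2022) Strong memory lower bounds for learning natural models. In *Proceedings of COLT*.

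Clarkson, K. (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, **42**(2), 488–499.

Dagan, Y., Kur, G. and Shamir, O. (2019) Space lower bounds for linear prediction in the streaming model. In *Proceedings of COLT*.

Diakonikolas, I., Kane, D. and Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proceedings of FOCS*.

Freund, Y. (1995) Boosting a weak learning algorithm by majority. *Information and Computation*, **121**(2), 256–285.

Garg, Sanjam, Jha, S., Mahloujifar, S., Mahmoody, M. and Wang, M. (2022) Overparameterization from computational constraints. arXiv:2208.12926.

Garg, Sumegha, Kothari, P., Liu, P. and Raz, R. (2021) Memory-sample lower bounds for learning parity with noise. In *Proceedings of APPROX/RANDOM*.

Garg, Sumegha, Raz, R. and Tal, A. (2018) Extractor-based time-space lower bounds for learning. In *Proceedings of STOC*, 990–1002.

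Heath, D., Kasif, S., Kosaraju, R., Salzberg, S. and Sullivan, G. (1996) Learning nested concept classes with limited storage. *Journal of Experimental and Theoretical Artificial Intelligence*, **8**(2), 129–147.

Kane, D., Livni, R., Moran, S. and Yehudayoff, A. (2019) On communication complexity of classification problems. In *Proceedings of COLT*.

Lyu, X., Tal, A., Wu, H. and Yang, J. (2023) Tight time-space lower bounds for constant-pass learning. In *Proceedings of FOCS*, 1195–1202.

Munro, J. and Paterson, M. (1980) Selection and sorting with limited storage. *Theoretical Computer Science*, **12**(3), 315–323.

Pensia, A., Gupta, D., Verchand, K., Sharan, V. and Vedantam, A. (2026) Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Raz, R. (2017) A time-space lower bound for a large class of learning problems. In *Proceedings of FOCS*, 732–742.

Schapire, R. (1990) The strength of weak learnability. *Machine Learning*, **5**(2), 197–227.

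Zhang, C. (2026) Parity learning beyond constant passes. arXiv:2612.46031.

## Appendix: Proof of Lemma 7.5

Expectations are under $Q$, and $Z_1,\dots,Z_n$ are the draws. We also write $Q$ and $Q_\theta$ for the corresponding product laws. Put

$$a=\frac1{20},\qquad\lambda=\frac1{2\delta},\qquad\mu=\frac{a\lambda}2=\frac1{80\delta}\ge125\,PS.$$

We will use the inequality $e^t\le1+t+t^2$, valid for $t\le1$.

Call $z$ *bad* if $\operatorname{avg}_\theta L_\theta(z)<1-\delta$. This average has mean 1 and variance at most $\rho$, so a draw is bad with probability at most $\rho/\delta^2\le n^{-3}$. If $z$ is not bad, then

$$\operatorname*{avg}_\theta\,(1-L_\theta(z))_+=\operatorname*{avg}_\theta\,(L_\theta(z)-1)_++1-\operatorname*{avg}_\theta L_\theta(z)\le2\delta.\tag{7}$$

*Reduction to one pass.* The *trace* of a computation is the list of memory contents at the ends of the $P$ passes. Fix one of the $2^{PS}$ possible traces, $\pi$. Define a one-pass machine that runs all $P$ passes side by side. It starts the first pass from the initial memory and each later pass from the contents prescribed by $\pi$. On a bad draw it enters an additional absorbing state $\bot$.

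Let $U_i$ be its state after $i$ draws. Apart from $\bot$ there are at most $2^{PS}$ states. By induction on the passes, $U_n=\pi$ exactly when no draw is bad and the true trace is $\pi$.

*Clipped likelihood ratios.* Set $f_0=g_0=1$. For states $u$ of positive probability, define

$$f_i(u,\theta)=\mathbb E[\,g_{i-1}(U_{i-1},\theta)L_\theta(Z_i)\mid U_i=u\,],\qquad g_i=\min(f_i,1+a).$$

Without the clipping, this is the recursion for the likelihood ratio of the state. By induction, therefore,

$$Q_\theta(U_i=u)\ge Q(U_i=u)\,g_i(u,\theta).\tag{8}$$

Also $0\le f_i-g_i\le(1+a)\delta\le2\delta$.

Fix $C\subseteq\Theta$ with $|C|\ge|\Theta|/n$. Let $f_i^C$ and $g_i^C$ be the averages of $f_i(U_i,\theta)$ and $g_i(U_i,\theta)$ over $\theta\in C$. Then

$$f_i^C=\mathbb E[\,g_{i-1}^C+\Delta_i^C\mid U_i\,],\qquad\text{where }\ \Delta_i^C=\operatorname*{avg}_{\theta\in C}\,g_{i-1}(U_{i-1},\theta)(L_\theta(Z_i)-1).$$

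Since $Z_i$ is independent of $U_{i-1}$ and $0\le g_{i-1}\le2$,

$$\Delta_i^C\le2\delta,\qquad\mathbb E[\Delta_i^C\mid U_{i-1}]=0,\qquad\mathbb E[(\Delta_i^C)^2\mid U_{i-1}]\le4n^2\rho\le4\delta^2/n.\tag{9}$$

*Little is clipped.* By (9), $\mathbb E[e^{\lambda\Delta_i^C}\mid U_{i-1}]\le1+1/n$. Jensen's inequality and $g_{i-1}\le f_{i-1}$ give

$$\mathbb Ee^{\lambda f_i^C}\le(1+1/n)\,\mathbb Ee^{\lambda f_{i-1}^C},\qquad\text{and hence}\qquad\mathbb Ee^{\lambda f_i^C}\le e^{\lambda+1}.$$

Call a state $u\ne\bot$ *heavy at time $i$* if the set $C_u=\{\theta:f_i(u,\theta)>1+a\}$ has at least $|\Theta|/n$ elements. Applying the last bound to the fixed set $C_u$ gives $Q(U_i=u)\le e^{1-a\lambda}=e^{1-2\mu}$. Since $n\le2^S$,

$$Q(U_i\text{ is heavy})\le2^{PS}e^{1-2\mu}\le e^{-\mu}/n.\tag{10}$$

At every state that is neither heavy nor $\bot$, we have $g_i^\Theta\ge f_i^\Theta-2\delta/n$.

*The average stays near one.* Let $Y_i=\mathbb E[e^{-\mu g_i^\Theta}1\{U_i\ne\bot\}]$, so that $Y_0=e^{-\mu}$. If $Z_i$ is not bad, (7) gives $-\mu\Delta_i^\Theta\le4\mu\delta\le1$. Since $1+t+t^2$ is always positive, we have in all cases

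$$e^{-\mu\Delta_i^\Theta}\,1\{Z_i\text{ not bad}\}\le1-\mu\Delta_i^\Theta+\mu^2(\Delta_i^\Theta)^2.$$

By (9), the right side has conditional mean at most $1+1/n$ given $U_{i-1}$. Now $U_i\ne\bot$ exactly when $U_{i-1}\ne\bot$ and $Z_i$ is not bad. So Jensen's inequality gives

$$\mathbb E[e^{-\mu f_i^\Theta}1\{U_i\ne\bot\}]\le(1+1/n)Y_{i-1}.$$

Heavy states contribute at most their probability to $Y_i$. Using (10),

$$Y_i\le e^{2\mu\delta/n}(1+1/n)Y_{i-1}+e^{-\mu}/n\le e^{2/n}Y_{i-1}+e^{-\mu}/n.$$

It follows that $Y_n\le2e^2e^{-\mu}\le15e^{-\mu}$.

*Summing over traces.* Let $p_\pi=Q(U_n=\pi)$, computed for the machine belonging to $\pi$. Then $\sum_\pi p_\pi$ is the probability that no draw is bad, which is at least $1-n^{-2}\ge0.99$.

Call a trace with $p_\pi>0$ *exceptional* if $\operatorname{avg}_\theta g_n(\pi,\theta)<1-a$. For such a trace, the bound on $Y_n$ gives $p_\pi\le15e^{-a\mu}$. Since $a\mu\ge6PS$ and $PS\ge3$, the exceptional traces contribute less than $0.01$ to $\sum_\pi p_\pi$.

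For every other trace with $p_\pi>0$, inequality (8) and the bound $\min(1,g_n)\ge g_n-a$ give

$$\operatorname*{avg}_\theta\min\{Q(\text{trace}=\pi),\,Q_\theta(\text{trace}=\pi)\}\ \ge\ p_\pi\operatorname*{avg}_\theta\min(1,g_n(\pi,\theta))\ \ge\ 0.9\,p_\pi.$$

Summing over $\pi$, the two laws of the trace have average overlap at least $0.9\times0.98>0.88$. The final memory is part of the trace, so the average total variation distance between its two laws is at most $0.12$. $\square$
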